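# Price Equilibrium Between Two Ranked On-Demand Workers Is Strongly NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study two workers who post hourly prices for $K$ classes of customers. Customers arrive according to Poisson processes and hire the higher-ranked of the idle workers they can afford. Kamble (2018) solved the pricing problem of a lone worker and argued that the solution also gives an efficient way to compute the equilibrium among ranked workers. I show that no efficient method exists unless P = NP. It is strongly NP-hard to find prices at which neither worker can gain more than a $1/K$ fraction of the monopoly earning rate. This holds even if all classes share one valuation distribution with an increasing hazard rate, the total load is bounded, and all job durations lie within a factor of three. The proof rests on an exact formula for the earnings of the second worker. I then use the formula to show that any fixed fraction $\varepsilon$ can be attained in polynomial time, for tabulated integer durations and continuous, bounded, class-dependent valuations. The two-worker problem thus has an approximation scheme, but no fully polynomial one unless P = NP.

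**Key words:** on-demand services, price competition, loss systems, computational complexity

## 1. Introduction

A freelancer who accepts a job gives up every request that arrives before she finishes it. Kamble (2018) showed that this cost is easy to price when requests form a Poisson process. Each busy hour costs the same amount, namely the worker's optimal earning rate. Hence one hourly price is optimal if all customer classes have the same valuation distribution. If they have different strictly regular distributions, a one-dimensional iteration finds the optimal prices.

Section 5 of that paper turns to competition. Workers are ranked by quality, and a "best-I-can-afford" (BICA) customer hires the highest-ranked idle worker within her budget. No worker is affected by those below her, so an equilibrium can be built from the top down. Kamble argues that each worker in turn faces the single-worker problem, and concludes that the equilibrium can be computed efficiently.

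This paper asks how far that conclusion can be made to hold. The top-down structure is sound, but the demand left over by the first worker is not Poisson. It carries a record of the lengths of her jobs, and the second worker's opportunity costs depend on that record.

***Example.*** *Jobs lasting 24 hours arrive at the rate of one per hour, and every customer will pay up to 1 per hour. Both workers charge 1. Now add a rare class with the same valuation and a different duration. The first worker gains from serving it, whatever the duration. The second worker gains if the duration is 12 hours or 22 hours, but loses if it is 21 hours. The Appendix contains the calculation.*

The *first* contribution is an exact formula for the second worker's earning rate, valid for all class-dependent prices and all bounded duration distributions (Theorem 1).

The *second* and main contribution is a lower bound. With two workers, computing an equilibrium to accuracy $1/K$ is strongly NP-hard (Theorem 2). This is so in the setting where the lone worker's problem is simplest, with a single strictly regular valuation distribution shared by all classes. The first worker then needs only one price. Yet the second worker's best response can decide whether a given graph has a large clique. The graph is encoded entirely in the job durations.

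The *third* contribution shows that the accuracy in this lower bound cannot be replaced by a constant, unless P = NP. For two workers, tabulated integer durations and continuous bounded valuations, I give an algorithm that is polynomial for each fixed accuracy (Theorem 3). In both results, accuracy is measured relative to the monopoly earning rate.

Section 2 sets up the model and derives the formula. Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 discusses the scope of the results.

### 1.1. Related work

The closest work is Kamble (2018), whose model I use. Banerjee et al. (2024) study a broader family of choice rules that includes BICA. Under a condition that BICA satisfies, they compute a local price equilibrium among $N$ sellers in $O(N^2)$ iterations. Their sellers are never busy, so the effect studied here does not arise.

Several papers give guarantees for simple prices on reusable resources. Kash et al. (2017) show, in discrete time, that one price per period earns at least half the revenue of duration-dependent prices. Besbes et al. (2022) and Elmachtoub and Shi (2023) compare static and dynamic prices for a monopolist. On the negative side, Papadimitriou and Tsitsiklis (1999) prove that dynamic control of large queueing networks is intractable. The present problem has two servers, no queue and static prices. I know of no earlier hardness result for it.

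That overflow traffic is not Poisson has been understood since Palm (1943). Jonckheere and Leskelä (2007) give bounds for multiclass overflow systems. Haji and Ross (2015) treat general service times under assignment rules for which only the mean durations matter. Here the full distributions matter.

I borrow several tools. The idleness function of Section 2 is a $p$-function in the sense of Kingman (1972), and its Fourier representation comes from that theory. The encoding of cliques by quadratic forms is due to Motzkin and Straus (1965), and the hardness of testing such forms on the nonnegative orthant goes back to Murty and Kabadi (1987). Section 4 uses rounding in the manner of Ibarra and Kim (1975). It groups durations by an idea familiar from spectral bounds on ergodic averages (Jones et al. 1996).

## 2. Earnings of the second worker

Customers of class $k$ arrive according to a Poisson process of rate $\lambda_k$. Each has a bounded job duration with distribution $G_k$ and an independent hourly valuation $v$ with distribution $F_k$. Write $\overline G_k=1-G_k$ and $\overline F_k(p)=P(v\ge p)$. The load of class $k$ is $\rho_k=\lambda_k\int\overline G_k$, and $\rho=\sum_k\rho_k$.

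Worker $i\in\{1,2\}$ posts the price $p_{ik}\ge 0$, which a fraction $q_{ik}=\overline F_k(p_{ik})$ of class $k$ can afford. A customer hires worker 1 if she is idle and affordable. Otherwise the customer hires worker 2 if she is idle and affordable, and otherwise leaves. Service is costless.

Let $\mathcal R_i$ be the long-run earning rate of worker $i$, and let $\mathcal R^*$ be the optimal rate of a lone worker.

**Definition 1.** Prices form an *$\varepsilon$-equilibrium* if neither worker can raise her earning rate by more than $\varepsilon\mathcal R^*$ by changing her own prices.

In computational statements, durations lie in $\{1,\dots,L\}$ and each $G_k$ is given as a table of $L$ probabilities.

I describe a Poisson stream of jobs by its *duration measure* $\Lambda$, where $\Lambda(S)$ is the arrival rate of jobs with duration in $S$. Its *kernel* is $\kappa(t)=\Lambda((t,\infty))$, and its load is $\int\kappa$. The customers who can afford worker $i$, and those who can afford both workers, have kernels
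$$
\kappa_i=\sum_k\lambda_kq_{ik}\overline G_k,\qquad \kappa_{12}=\sum_k\lambda_k\min(q_{1k},q_{2k})\overline G_k .
$$
Call their loads $X_i$ and $X_{12}$, and define
$$
\sigma_i=\frac1{1+X_i},\qquad Y_2=\sum_k\rho_kq_{2k}p_{2k},\qquad Y_{12}=\sum_k\rho_k\min(q_{1k},q_{2k})p_{2k}.
$$
Worker 1 is idle a fraction $\sigma_1$ of the time.

Let $\delta_d$ be the unit mass at $d$. Convolutions are taken in the Banach algebra $\mathbb R\delta_0\oplus L^1(\mathbb R_+)$, and $\langle f,\mu\rangle$ denotes the integral of $f$ against $\mu$. The Paley–Wiener theorem states that $\delta_0+\kappa$ is invertible in this algebra if $1+\int e^{-st}\kappa(t)\,dt\neq0$ whenever $\operatorname{Re}s\ge0$ (Gripenberg et al. 1990, Chapter 2).

Every kernel meets this condition. It is clear at $s=0$. For $s\neq 0$, multiplying by $s$ gives $s+\int(1-e^{-su})\Lambda(du)$. The real part of this expression vanishes only if $e^{-su}=1$ for $\Lambda$-almost every $u$, and then the expression equals $s$.

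Put $m_i=(\delta_0+\kappa_i)^{-1}$, which has total mass $\sigma_i$. Let $r(t)$ be the probability that worker 1 is idle at time $t$, given that she is idle at time 0. Conditioning on the start of the job in progress gives
$$
r+\kappa_1*r=1,\qquad\text{that is,}\qquad r=m_1*1. \tag{1}
$$

**Theorem 1.** *Let $T=\langle r,m_2*\kappa_{12}\rangle$. Let $z$ be the stationary probability that both workers are idle, and $I$ the probability that worker 2 is idle. Then $1-T\ge\sigma_2$, and*
$$
z=\frac{\sigma_1\sigma_2}{1-T},\qquad I=\sigma_2(1+zX_{12}),\qquad \mathcal R_2=Y_2I-Y_{12}z. \tag{2}
$$

*Proof.* The system empties during any long enough gap between arrivals. It is therefore regenerative, and long-run averages equal stationary expectations. Since Poisson arrivals see time averages, worker 2 spends a fraction
$$
\rho_k\big(q_{2k}I-\min(q_{1k},q_{2k})z\big) \tag{3}
$$
of her time on class $k$. Summing gives $1-I=X_2I-X_{12}z$, which is the formula for $I$. Weighting by prices gives $\mathcal R_2$.

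To find $z$, let $g(t)$ be the probability that worker 2 is idle at time 0 and worker 1 is idle at time $t\ge0$. Thus $g(0)=z$. Worker 2 is busy at time 0 exactly when she was hired at some time $-u$ for a job longer than $u$. A customer who hires worker 2 does not alter the trajectory of worker 1. The Mecke formula for Poisson processes therefore gives
$$
\sigma_1-g(t)=\int_0^\infty\big[\kappa_2(u)\,g(t+u)-\kappa_{12}(u)\,z\,r(t+u)\big]\,du .
$$
The subtracted term removes the customers who find both workers idle and can afford both.

Integrate this identity against $m_2(dt)$. Since $m_2*(\delta_0+\kappa_2)=\delta_0$, the terms in $g$ collapse to $g(0)$, leaving $\sigma_1\sigma_2=z-zT$. Finally, $z\le\sigma_1$ gives $1-T\ge\sigma_2$. ∎

### 2.1. When the first worker accepts everyone

Suppose that every customer can afford worker 1. Then $\kappa_{12}=\kappa_2$, and I drop the subscript 2. Define
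$$
V_0=\frac r{\sigma_1}-1,\qquad V_j(t)=\int V_0(t+u)\,m^{*j}(du),\qquad \Psi(\kappa)=V_1(0).
$$
Here $T=1-\langle r,m\rangle$, so $z=\sigma/(\sigma+\Psi)$. In particular $\Psi>0$. The probability $1-I$ that worker 2 is busy equals
$$
U(\kappa)=\frac{X\Psi(\kappa)}{1+(1+X)\Psi(\kappa)}. \tag{4}
$$
The definition of $m$ and the Neumann series for $(\delta_0+\kappa+\eta)^{-1}$ give
$$
V_j(t)=V_{j+1}(t)+\int\kappa(u)V_{j+1}(t+u)\,du, \tag{5}
$$
$$
\Psi(\kappa+\eta)=\Psi(\kappa)-\langle V_2,\eta\rangle+\langle V_3,\eta*\eta\rangle+O(\|\eta\|_1^3). \tag{6}
$$
Inversion is smooth in a Banach algebra. Hence (6) is uniform over compact sets of kernels. Also, the formula (4) extends smoothly to small perturbations of $\kappa_1$ and $\kappa$, whether or not they describe an actual system.

## 3. Hardness with homogeneous customers

**Theorem 2.** *With two workers, computing a $(1/K)$-equilibrium is NP-hard. This remains true under all of the following restrictions.*

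1. *All classes have the same valuation distribution. It may be taken to be either the point mass at 1 or $F(p)=p^{K^2}$ on $[0,1]$.*
2. *The total load is below 25, and the longest duration is less than three times the shortest.*
3. *$L$ and all numerators and denominators in the input are bounded by a polynomial in $K$.*

*In particular, unless P = NP, no algorithm finds an $\varepsilon$-equilibrium in time polynomial in the input size and $1/\varepsilon$.*

The distribution $p^{K^2}$ has an increasing hazard rate, so it satisfies the regularity assumptions of Kamble (2018).

With valuations close to 1, worker 1 serves nearly everyone she can, and worker 2 essentially maximizes $U$. The proof has three steps. I first find a stream of which worker 2 wants only a part. I then show that fine ripples in the duration density of this stream contribute a quadratic form to $U$. Finally, I split the stream into classes with different ripples, so that choosing the best part means finding a clique.

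### 3.1. A stream that is wanted only in part

Consider the two streams
$$
\Lambda^A=\delta_{24},\qquad \Lambda^B=\lambda G,\qquad G=(1-\beta)\big[(1-w)\delta_{21}+w\delta_{22}\big]+\beta\,\mathrm{Unif}[11,13],
$$
with kernels $\kappa^A$ and $\kappa^B$.

**Lemma 1.** *There are rational numbers $\lambda\in(0,1/22)$ and $\beta,w\in(0,1)$, and constants $\theta\in(3/8,5/8)$ and $c>0$, with the following property. If $\kappa_1=\kappa^A+\kappa^B$ and $U^*=U(\kappa^A+\theta\kappa^B)$, then*
$$
U(x\kappa^A+x'\kappa^B)\le U^*-c(1-x)\qquad\text{for all }x,x'\in[0,1].
$$

*Proof.* Start from $\kappa_1=\kappa=\kappa^A$, and put $c_1=V_1(0)$ and $\tau=c_1(1+c_1)/24$. For a duration distribution with tail $\eta$ and mean $\bar d$, put
$$
\alpha=\langle V_2,\eta\rangle,\qquad Q=\langle V_3,\eta*\eta\rangle .
$$
By (4), $1/U=1+(1+1/\Psi)/X$. Substituting (6) gives
$$
\frac1{U(\kappa^A+f\eta)}-\frac1{U(\kappa^A)}
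=\frac{f(\alpha-\tau\bar d)/c_1^2+f^2(\alpha^2-c_1Q)/c_1^3+O(|f|^3)}{24+f\bar d}. \tag{7}
$$
The Appendix establishes two facts.

- **(a)** The quantity $\alpha-\tau\bar d$ is positive for the fixed duration 21, and negative for the fixed durations 22 and 24.
- **(b)** The mixture of 21 and 22 for which $\alpha=\tau\bar d$ satisfies $\alpha^2>c_1Q$.

Fix a small rational $\beta>0$. For the distribution $G$, the quantity $\alpha-\tau\bar d$ is affine in $w$ with nonzero slope. By continuity it vanishes at some $w_0\in(0,1)$ at which $\alpha^2>c_1Q$ still holds.

Let $\Theta(x,f;\lambda,w)$ be the value of (4) when $\kappa_1=\kappa^A+\lambda\overline G$ and $\kappa=x\kappa^A+f\overline G$. This function is smooth near $[0,1]\times\{(0;0,w_0)\}$. At $(1,0;0,w_0)$, equation (7) gives
$$
\Theta_x>0,\qquad\Theta_f=0,\qquad\Theta_{fw}\ne0,\qquad\Theta_{ff}<0 .
$$

The function $\Theta(x,0;0,w_0)$ is nondecreasing in $x$. Indeed, when all jobs have the same length, taking each offered job whenever idle maximizes the number of jobs started by any given time. Thinning the offers therefore cannot increase that number. Combining this with $\Theta_x>0$ at $x=1$ and continuity, we obtain $c>0$ such that
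$$
\Theta(x,f;\lambda,w)\le\Theta(1,f;\lambda,w)-c(1-x)
$$
for all $x\in[0,1]$ and all $(f;\lambda,w)$ near $(0;0,w_0)$.

By the implicit function theorem, for small $\lambda$ there is $w(\lambda)$ near $w_0$ with $\Theta_f(1,\lambda/2;\lambda,w(\lambda))=0$. Since $\Theta_{ff}<0$, the point $f=\lambda/2$ is the unique maximizer on $[0,\lambda]$. Fix such a rational $\lambda$, and take a rational $w$ close enough to $w(\lambda)$. The maximizer is then $\theta\lambda$ with $\theta\in(3/8,5/8)$. ∎

The numbers $\lambda,\beta,w$ are fixed from now on. The reduction does not need to know $\theta$ or $U^*$.

### 3.2. Writing a quadratic form into the durations

Let $\psi$ be the fourth derivative of $t^7(1-t)^7$ on $[0,1]$, extended by zero. It is twice continuously differentiable. For a large integer $n$, put $h=n^{-7}$ and
$$
b_j(t)=h^3\,\psi\Big(\frac{t-11}h-j\Big),\qquad j=1,\dots,n .
$$
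These ripples occupy non-overlapping subintervals of $(11,12)$. Their mirror images $b_j(24-t)$ lie in $(12,13)$. The next lemma shows that, to leading order, a ripple interacts only with its mirror image. The reason is that the two durations add up to 24, the usual length of worker 1's jobs.

**Lemma 2.** *Let $\kappa_1=\kappa^A+\kappa^B$ and $\kappa=x\kappa^A+x'\kappa^B$, with $x,x'\in[0,1]$. Let*
$$
\phi(t)=\sum_j\big[y_jb_j(t)+\tilde y_jb_j(24-t)\big],\qquad\text{where }S=\sum_j(|y_j|+|\tilde y_j|)\le2n^3 .
$$
*Then, with $\gamma=2\sigma_1^{-1}\int\psi^2>0$ and an absolute implied constant,*
$$
\Psi(\kappa+\phi')-\Psi(\kappa)=\gamma\,n^{-49}\sum_jy_j\tilde y_j+O(n^{-50}).
$$

*Proof.* We first need the regularity of the functions $V_j$. Let $\Lambda=x\Lambda^A+x'\Lambda^B$, and extend $r$ by zero to negative times. Away from the integers, differentiating (1) and (5) gives
$$
r'(t)=\int\big[r(t-u)-r(t)\big](\Lambda^A+\Lambda^B)(du),
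$$
$$
V_{j+1}'(t)=V_j'(t)-\int\big[V_{j+1}(t+u)-V_{j+1}(t)\big]\Lambda(du).
$$

Call a bounded function *$i$-regular* if it has $i$ continuous derivatives between consecutive integers, with one bound for all these intervals. The measures above consist of atoms at integers and a uniform part on $[11,13]$. Integrating shifts against them therefore preserves $i$-regularity. The functions $r$ and $V_j$ are bounded and continuous on $[0,\infty)$. Induction on $i$ now shows that $V_0,\dots,V_3$ are 5-regular, uniformly in $x$ and $x'$.

The same equations locate the kinks. On $(22,26)$, the only jump of $r'$ is at 24, and its size is $r(0)=1$. The integral in the second equation is continuous in $t$. Hence on $(22,26)$ the only jump of $V_3'$ is also at 24, and its size is $1/\sigma_1$.

Now apply (6) with $\eta=\phi'$. Five integrations by parts give
$$
\langle V_2,\phi'\rangle=O(Sh^8).
$$
The remainder in (6) is $O(S^3h^9)$, because $\|\phi'\|_1=O(Sh^3)$. For the quadratic term, note that $\phi'*\phi'=(\phi*\phi)''$ and that $\phi*\phi$ is supported in $(22,26)$. Two integrations by parts give
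$$
\langle V_3,\phi'*\phi'\rangle=\frac{(\phi*\phi)(24)}{\sigma_1}+O(\|\phi\|_1^2)=\gamma h^7\sum_jy_j\tilde y_j+O(S^2h^8).
$$
All three errors are $O(n^{-50})$. ∎

### 3.3. The reduction

*Proof of Theorem 2.* Take a graph on $n$ vertices with adjacency matrix $E$, and an integer $2\le s\le n$. It is NP-hard to decide whether the graph has a clique of size $s$. We may assume that $n$ exceeds any fixed constant. Let
$$
H=(s-1)E-(s-2)\mathbf 1\mathbf 1^{\top},
$$
so that $|H_{jk}|\le n$.

The theorem of Motzkin and Straus (1965) states that the maximum of $u^\top Eu$ over probability vectors is $1-1/s^*$, where $s^*$ is the clique number. If there is no $s$-clique, it follows that $u^\top Hu\le0$ for every $u\ge0$. If instead $u$ is the indicator of an $s$-clique, then $u^\top Hu=s$.

**The classes.** Put $M=n^{50}$ and $\phi_k(t)=b_k(t)+\sum_jH_{jk}b_j(24-t)$. There are $K=1+n+M$ classes.

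| Class | Duration measure |
|---|---|
| Class 0 | $\Lambda^A+\frac14\Lambda^B+\sum_{k=1}^n\phi_k''(t)\,dt$ |
| Vertex class $k=1,\dots,n$ | $\frac1{8n}\Lambda^B-\phi_k''(t)\,dt$ |
| Each of $M$ filler classes | $\frac5{8M}\Lambda^B$ |

These measures are nonnegative, because $\Lambda^B$ has constant positive density on $[11,13]$ while $\|\phi_k''\|_\infty=O(nh)=O(n^{-6})$. They add up to $\Lambda^A+\Lambda^B$. So if worker 1 accepts everyone, the ripples cancel in her kernel.

**The second worker's choice.** Suppose for now that worker 1 accepts everyone, and that a fraction $x_k\in[0,1]$ of class $k$ can afford worker 2. The kernel of worker 2 is
$$
\kappa[\mathbf x]=x_0\kappa^A+x'\kappa^B+\phi',\qquad\phi=\sum_{k=1}^n(x_k-x_0)\phi_k .
$$
Here $x'\in[0,1]$ is the average of the $x_k$, weighted by the shares of $\Lambda^B$ in the table.

Lemma 2 applies with $y_k=x_k-x_0$ and $\tilde y=Hy$. Adding $\phi'$ leaves the load $X$ unchanged. If it changes $\Psi$ to $\tilde\Psi$, then by (4) it changes $U$ by $\Gamma(\tilde\Psi-\Psi)$, where
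$$
\Gamma=\frac X{\big(1+(1+X)\Psi\big)\big(1+(1+X)\tilde\Psi\big)} .
$$
We have $0\le\Gamma\le25$, and $\Gamma$ is bounded away from zero when $x_0=1$. Thus
$$
U(\kappa[\mathbf x])=U(x_0\kappa^A+x'\kappa^B)+\Gamma\gamma\,n^{-49}\,y^\top Hy+O(1/M). \tag{8}
$$

Let $u_k=1-x_k\ge0$ for $k=1,\dots,n$. Since $y_k+u_k=1-x_0$, we have $|y^\top Hy-u^\top Hu|\le2n^3(1-x_0)$. For large $n$, the effect of this difference in (8) is outweighed by the term $-c(1-x_0)$ of Lemma 1. Therefore
$$
u^\top Hu\le0\quad\Longrightarrow\quad U(\kappa[\mathbf x])\le U^*+O(1/M). \tag{9}
$$

Now suppose that there is an $s$-clique. Let worker 2 accept class 0 and exactly those vertex classes that lie outside the clique. These contribute between $1/4$ and $3/8$ to $x'$. Add filler classes until $|x'-\theta|\le1/M$. By (8), this vector $\mathbf x^\circ\in\{0,1\}^K$ satisfies
$$
U(\kappa[\mathbf x^\circ])\ge U^*+c'n^{-49} \tag{10}
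$$
for an absolute constant $c'>0$.

**The pricing instance.** Round every duration up to a multiple of $1/M$. This changes each of $\kappa_1,\kappa_2,\kappa_{12}$ by $O(1/M)$ in $L^1$. Measured in units of $1/M$, the durations are integers at most $L=24M$, and this change of units does not affect equilibria.

The table entries come from evaluating fixed rational polynomials at grid points. So the instance can be built in polynomial time and satisfies restriction 3. Restriction 2 holds because durations lie in $[11,24]$ and the load is at most $24+22\lambda$.

Give all classes either of the two distributions in restriction 1. In both cases
$$
v\le1,\qquad P(v\ge1-1/M)\ge1-1/M .
$$
Consider any $(1/K)$-equilibrium. Since $\mathcal R^*\le1$, neither worker can gain more than $1/M$.

Worker 1 could post the price $1-1/M$ for all classes. Hence
$$
\frac{X_1}{1+X_1}\ge\mathcal R_1\ge\frac\rho{1+\rho}-\frac3M,
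$$
which gives $\sum_k\rho_k(1-q_{1k})=O(1/M)$.

Let worker 2 post any prices, and put $x_k=q_{2k}$. The triple $(\kappa_1,\kappa_2,\kappa_{12})$ is then within $O(1/M)$ of $(\kappa^A+\kappa^B,\kappa[\mathbf x],\kappa[\mathbf x])$ in $L^1$. For large $n$, both triples lie in a fixed small neighborhood of the compact set
$$
\{(\kappa^A+\kappa^B,\kappa,\kappa):\ \kappa=x\kappa^A+x'\kappa^B,\ x,x'\in[0,1]\}.
$$
On that neighborhood $I$ is Lipschitz, by (1) and (2). So worker 2 is busy with probability $U(\kappa[\mathbf x])+O(1/M)$.

Her earning rate is at most this probability, because $v\le1$. If there is an $s$-clique, she can post $1-1/M$ for the classes accepted by $\mathbf x^\circ$ and 2 for the others. By (10), she then earns at least $U^*+c'n^{-49}-O(1/M)$. Since $1/M=n^{-50}$, (9) shows that her equilibrium prices must satisfy $u^\top Hu>0$.

If there is no $s$-clique, no prices satisfy this inequality. Computing $u_k=1-\overline F(p_{2k})$ and testing the sign of $u^\top Hu$ therefore decides the clique problem. ∎

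**Remark 1.** The construction also shows, with no complexity assumption, that identical valuation distributions do not make a single price optimal for worker 2. Take $s=3$ and a triangle with many isolated vertices. A single price makes $u$ a multiple of $\mathbf 1$, and $\mathbf 1^\top H\mathbf 1=12-n^2<0$.

## 4. Approximation with heterogeneous customers

Now let each $F_k$ be continuous and supported in $[0,\bar v_k]$. Regularity is not needed. Let $P_k(q)$ be the largest price in this interval with $\overline F_k(p)=q$, and let
$$
W=2+\rho+\max_k\frac{\bar v_k}{P_k(1/2)} .
$$
Arithmetic operations, and evaluations of $P_k$ and of trigonometric functions, count as single steps.

The difficulty is that $T$ depends on all $L$ durations. The following lemma lets us merge them into a number of groups that depends only on the accuracy. Write $\hat\kappa(\omega)=\int e^{-i\omega t}\kappa(t)\,dt$. If jobs of duration $d$ contribute load $w_d$ to $\kappa$, then
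$$
\hat\kappa(\omega)=\sum_dw_d\,e(\omega d),\qquad\text{where }e(y)=\frac{1-e^{-iy}}{iy}\text{ and }e(0)=1 .
$$

**Lemma 3.** *Fix the prices of worker 1.*

1. *Every kernel of load $X$ satisfies $|1+\hat\kappa|\ge1/(2+4X)$.*
2. *We have $T=\int\hat\kappa_{12}/(1+\hat\kappa_2)\,d\nu$. Here $\nu$ is the probability measure with an atom $\sigma_1$ at zero and density*
$$
\frac{\int(1-\cos\omega u)\,\Lambda_1(du)}{\pi\,\omega^2\,|1+\hat\kappa_1(\omega)|^2},
$$
*where $\Lambda_1$ is the duration measure with kernel $\kappa_1$.*
3. *For $0<\xi\le1$, the set $\{1,\dots,L\}$ can be cut into at most $3/\xi^2$ intervals such that $\int|e(\omega d)-e(\omega d')|\,\nu(d\omega)\le3\xi$ whenever $d$ and $d'$ lie in the same interval.*

*Proof.* For part 1 we may take $\omega>0$. The real part $\sin y/y$ of $e(y)$ is negative only for $y>\pi$. In that range its square is at most $(1-\cos y)/y=-\operatorname{Im}e(y)$. The Cauchy–Schwarz inequality gives $\operatorname{Re}\hat\kappa\ge-\sqrt{X|\operatorname{Im}\hat\kappa|}$. Hence either $|\operatorname{Im}\hat\kappa|\ge1/(4X)$ or $\operatorname{Re}(1+\hat\kappa)\ge1/2$.

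For part 2, equation (1) shows that $r-\sigma_1$ is the convolution of $m_1$ with the integrable function $\sigma_1\int_t^\infty\kappa_1$. Thus $r(|t|)-\sigma_1$ is continuous and integrable. By (1), its Fourier transform is $2\operatorname{Re}\,[i\omega(1+\hat\kappa_1)]^{-1}$. This is $2\pi$ times the stated density, which is integrable by part 1. Fourier inversion gives $r(t)=\int e^{-i\omega t}\nu(d\omega)$. The mass of $\nu$ is $r(0)=1$, and the formula for $T$ follows from Fubini's theorem.

For part 3, replace $e(y)$ by zero when $|y|>2/\xi$. This changes it by at most $\xi$. Since $|e'|\le1/2$, the truncated function of $d$ has total variation at most $1+1/\xi$ for each $\omega$. As $d$ runs from 1 to $L$, the truncated functions therefore trace a path of length at most $1+1/\xi$ in $L^1(\nu)$. Cut this path greedily into pieces of length at most $\xi$. ∎

**Theorem 3.** *Suppose that there are two workers, durations lie in $\{1,\dots,L\}$, and valuations have continuous distributions with bounded support. For each fixed $\varepsilon\in(0,1)$, an $\varepsilon$-equilibrium can be computed in a number of steps polynomial in $K$, $L$ and $\log W$.*

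*Proof.* By (3), raising a price without changing its acceptance probability cannot lower earnings. We may therefore let each worker choose probabilities $q_k$ and charge $P_k(q_k)$. Let $\xi>0$ be small, to be fixed at the end. Implied constants below depend on $\varepsilon$ but not on $\xi$.

**A grid.** Let $\mathcal Q$ consist of 0 and all powers $(1-\xi)^j\ge\xi/(KW^2)$, $j\ge0$. Serving only class $k$ at the price $P_k(1/2)$ shows that $\rho_k\bar v_k\le W^2\mathcal R^*$. Round a vector $(q_k)$ down to $\mathcal Q$, keeping the old prices. Its load $X$ falls by at most $\xi(X+2)$. The sum $Y=\sum_k\rho_kq_kp_k$ falls by at most $\xi(Y+2\mathcal R^*)$.

**Worker 1.** She earns $Y/(1+X)$, so the best grid vector earns at least $(1-3\xi)\mathcal R^*$. As in Kamble (2018), some grid vector earns at least $R$ if and only if
$$
\sum_k\rho_k\max_{q\in\mathcal Q}q\,(P_k(q)-R)\ge R .
$$
Bisection on $[0,\sum_k\rho_k\bar v_k]$ thus finds a vector earning $\tilde{\mathcal R}\ge(1-4\xi)\mathcal R^*$.

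If its load exceeds $2/\varepsilon$, scale all its probabilities down to that load. This costs at most $\varepsilon\mathcal R^*/2$. For $\xi\le\varepsilon/8$, worker 1 is now within $\varepsilon\mathcal R^*$ of her optimum, and $X_1\le2/\varepsilon$. It remains to find an approximate best response for worker 2.

**Bounding her load.** By the definition of $\mathcal R^*$,
$$
Y_2\le(1+X_2)\mathcal R^*,\qquad Y_{12}\le(1+X_{12})\mathcal R^* .
$$
Also $zX_{12}\le\sigma_1X_1\le1$, so $z\le I\le2\sigma_2$. Then (2) gives
$$
|\mathcal R_2-\sigma_2Y_2|=z\,|\sigma_2Y_2X_{12}-Y_{12}|\le2\sigma_2(1+X_1)\mathcal R^* .
$$
Put $C=26/\varepsilon^2$. If $X_2>C$, scaling her probabilities down to load $C$ lowers $\sigma_2Y_2$ by at most $\mathcal R^*/(1+C)$. It therefore lowers $\mathcal R_2$ by at most
$$
\frac{(5+4X_1)\mathcal R^*}{1+C}\le\frac{\varepsilon\mathcal R^*}2 .
$$

For loads at most $C+1$, Theorem 1 and parts 1 and 2 of Lemma 3 show that $\mathcal R_2/\mathcal R^*$ is Lipschitz in
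$$
X_2,\quad X_{12},\quad Y_2/\mathcal R^*,\quad Y_{12}/\mathcal R^*,\quad\text{and}\quad\hat\kappa_2,\hat\kappa_{12}\in L^1(\nu). \tag{11}
$$
Rounding to the grid changes each of these by $O(\xi)$. Hence some grid vector $\mathbf q^\circ$ of load at most $C$ is within $(\varepsilon/2+O(\xi))\mathcal R^*$ of her optimum.

**Listing candidates.** Let $J=\lceil3/\xi^2\rceil$. Try each partition of $\{1,\dots,L\}$ into at most $J$ intervals. There are at most $L^J$ of them. Given a partition, summarize a grid vector by the following numbers:

- the load of $\kappa_2$ from each interval of durations;
- the load of $\kappa_{12}$ from each interval;
- $Y_2/\tilde{\mathcal R}$ and $Y_{12}/\tilde{\mathcal R}$.

This summary is a sum of nonnegative contributions from the classes. Round each contribution down to a multiple of $\xi/(JK)$. Process the classes in order, keeping one partial vector for each rounded sum whose total $\kappa_2$-load is at most $C$. The true loads are then at most $C+1$, and all coordinates are $O(1)$. The number of stored vectors is at most $(O(JK/\xi))^{2J+2}$.

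For the partition of Lemma 3, the final list contains a vector whose summary is within $\xi/J$ of that of $\mathbf q^\circ$ in every coordinate. Replacing each duration by one representative of its interval moves $\hat\kappa_2$ and $\hat\kappa_{12}$ by at most $3\xi(C+1)$ in $L^1(\nu)$. The two vectors therefore differ by $O(\xi)$ in each quantity of (11). Their earnings differ by $O(\xi)\mathcal R^*$.

**Choosing a candidate.** Evaluate each candidate by (2), using the integral for $T$ in Lemma 3. Apart from the atom at zero, the integrand is $O(\omega^{-2})$ and has derivative $O(L^2)$. A Riemann sum on $[-1/\xi,1/\xi]$ with $O(L^2/\xi^3)$ nodes thus determines $\mathcal R_2$ to within $O(\xi)\mathcal R^*$.

The candidate with the largest computed value is within $(\varepsilon/2+O(\xi))\mathcal R^*$ of worker 2's optimum. Taking $\xi$ small enough in terms of $\varepsilon$ completes the proof. ∎

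## 5. Discussion and future directions

**Extensions.** Theorem 2 holds for any number of workers from two upward, since the top two are unaffected by the rest. It also holds if each worker is required to earn a $1-1/K$ fraction of her own best response. All earnings in the construction are at most 1, and the proof uses only that no deviation gains more than $1/M$.

**Applicability.** Theorem 2 is a worst-case statement. Its duration distributions are carefully built, and the earnings at stake are small. Theorem 3 shows that they must be small in any two-worker hardness result under its assumptions, unless P = NP. The algorithm serves to mark this boundary, and its exponent is too large for practical use. Formula (2) is of more direct use, since it evaluates any proposed price list with a single integral.

**Future directions.** The reduction uses valuations concentrated near their maximum and a duration distribution with an atom. I do not know whether the problem remains hard for uniform valuations, or for exponential durations. I also do not know whether an approximation scheme exists for three workers, or whether a fixed accuracy becomes NP-hard as the number of workers grows.

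## Appendix. Derivation of facts (a) and (b)

Here $\kappa_1=\kappa=\kappa^A$ is the indicator of $[0,24)$. Equation (1) gives $V_0(t)=25e^{-t}-1$ on $[0,24]$. It also gives
$$
V_0(t+24)+\int_t^{t+24}V_0=0\qquad\text{for }t\ge0 .
$$
Each $V_j$ inherits this identity, being an integral of shifts of $V_0$. Together with (5), it yields
$$
V_j(t)=V_{j+1}(t)+\int_t^{t+24}V_{j+1}=V_{j+1}(t)-V_{j+1}(t+24). \tag{12}
$$
Differentiating the first equality and using the second gives $V_{j+1}'=V_j'+V_j$. The constants $c_j=V_j(0)$ are fixed by the first equality at $t=0$. On $[0,24]$ we obtain, with all decimals exact,
$$
\begin{aligned}
V_1(t)&=12.48-t,\\
V_2(t)&=-39.5904+11.48\,t-t^2/2,\\
V_3(t)&=-90.628608-28.1104\,t+5.24\,t^2-t^3/6 .
\end{aligned}
$$
Thus $c_1=12.48$ and $\tau=7.0096$.

**Fact (a).** For a fixed duration $d$, $\alpha$ equals
$$
\ell(d)=\int_0^dV_2=-39.5904\,d+5.74\,d^2-d^3/6 .
$$
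The values needed are the following.

| $d$ | 12 | 21 | 22 | 24 |
|---|---|---|---|---|
| $\ell(d)-\tau d$ | $-20.64$ | $9.24$ | $-21.7066\ldots$ | $-116.16$ |

This proves (a).

It also verifies the example in the introduction. By (7), worker 2 gains from a small stream of duration $d$ when $\ell(d)<\tau d$, and loses when $\ell(d)>\tau d$. By smoothness, these strict signs persist when worker 1 accepts the rare class too.

**Fact (b).** The mixture with $\alpha=\tau\bar d$ puts weight $9.24/30.9466\ldots>1/4$ on the duration 22. Its tail is $\eta=\kappa^A-\zeta$, where $\zeta\ge0$ is supported in $[21,24]$ and $\int\zeta<2.75$.

For $t\in[0,24]$, (12) and the relation $(V_3-V_2)'=V_2$ give
$$
B(t):=V_3(t+24)=V_3(t)-V_2(t)=\ell(t)-51.038208 .
$$
The maximum of $\ell$ on $[0,24]$ is attained at the larger root $18.733\ldots$ of $V_2$, and equals $177.01\ldots$. Hence $B<127$.

By (12), $\int_t^{t+24}V_3=-B(t)$, and
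$$
\langle V_3,\kappa^A*\kappa^A\rangle=c_1-2c_2+c_3=1.032192 .
$$
Also $\zeta*\zeta$ is supported in $[42,48]$, where $V_3<127$. Therefore
$$
Q=1.032192+2\langle B,\zeta\rangle+\langle V_3,\zeta*\zeta\rangle<2+127\,(2\cdot2.75+2.75^2)<1661 .
$$
On the other hand, $\alpha^2/c_1\ge(21\tau)^2/c_1>1736$. This proves (b).
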